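\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\re}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bo}{{\boldsymbol \omega}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{problemEE}{Problem EE}

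\title{Elliptic polytopes and the optimal size\\ of conic containment tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elliptic polytope is the convex hull of $N$ two-dimensional ellipses centred at the origin. Mejstrik and Protasov showed that a certain conic program of size $O(N)$ decides up to the factor $1/2$ whether another such ellipse lies in this set, and that $1/2$ is sharp for that program. We find the sharp relation between size and accuracy among all linear, second-order cone and semidefinite programs in which the tested ellipse enters affinely. If the dimension is unrestricted and $\eps\ge N^{-k}$ for a fixed $k$, then the factor $1-\eps$ requires $N^{1-o(1)}/\sqrt{\eps}$ matrix entries in the worst case, and $O(N/\sqrt\eps)$ entries suffice. The lower bound is unconditional. The same construction proves their conjecture that maximising a positive semidefinite quadratic form of rank two over a centrally symmetric polyhedron is NP-hard. We also show that this problem can have exponentially many local maxima, which they proved without the symmetry.

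\medskip
\noindent\textbf{AMS 2020} {\em Mathematical Subject classification: 52A21, 52B55, 90C22, 90C26, 68Q17}
\end{abstract}

\section{Introduction}

Algorithms that build invariant norms of linear operators often have to decide whether an ellipse belongs to the convex hull of several others. In practice this is done approximately, by convex programming. We determine how large the convex program must be for a prescribed accuracy, and we show that the exact problem is hard.

For $\ba,\bb\in\re^d$, let $E(\ba,\bb)=\{\ba\cos t+\bb\sin t\mid t\in\re\}$. All our ellipses are of this form, and segments are allowed. Following Mejstrik and Protasov~\cite{MP}, we use the next notion.

\begin{defi}
A set $P=\co\{E_1,\ldots,E_N\}$, where $E_i=E(\ba_i,\bb_i)$, is called an elliptic polytope generated by $N$ ellipses.
\end{defi}

\subsection{Motivation}

The invariant polytope algorithm~\cite{GP,GWZ} computes the joint spectral radius of a family of matrices together with an extremal norm. When the relevant leading eigenvalue is not real, the unit ball of that norm is sought as an elliptic polytope~\cite{MP}. At each step the algorithm produces images of the current ellipses and discards those that already lie in the hull. Lyapunov functions of linear switching systems are built in the same way. Thus one polytope is tested against many ellipses, and the cost of a test matters.

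\subsection{The statement of the problem}

\begin{problemEE}
Given an elliptic polytope $P$ and an ellipse $E_0$, determine whether $E_0\subset P$.
\end{problemEE}

A solution with the \emph{factor} $q\in(0,1]$ has to certify one of the two assertions $qE_0\subset P$ and $E_0\not\subset P$. We study solutions by convex programming in the following sense. Put
$$
\cC(P)=\{(\ba,\bb)\mid E(\ba,\bb)\subset P\}.
$$

\begin{defi}\label{d.test}
Consider a finite system
\begin{equation}\label{eq.test}
L_0(\ba,\bb,\by)=0,\qquad L_j(\ba,\bb,\by)\succeq0,\quad j=1,2,\ldots,
\end{equation}
where $\by$ is a vector of auxiliary variables, all maps are affine, and $L_j$ takes values in the symmetric $r_j\times r_j$ matrices for $j\ge1$. Let $\cT$ be the set of pairs $(\ba,\bb)$ for which the system is solvable. The system is a conic test for $P$ with the factor $q$ if
$$
q\,\cC(P)\ \subset\ \cT\ \subset\ \cC(P).
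$$
Its size is $\sum_{j\ge1}r_j^2$.
\end{defi}

For $E_0=E(\ba,\bb)$, checking whether $(q\ba,q\bb)\in\cT$ solves Problem~EE with the factor~$q$. The coefficients of the test may depend on $P$ in an arbitrary way, and equations and auxiliary variables are free of charge. A linear inequality has size~$1$. A constraint $\sqrt{u^2+v^2}\le r$ is a $2\times2$ matrix inequality and has size~$4$. A Lorentz cone of dimension $n$ splits into $O(n)$ such constraints.

\subsection{Possible approaches}

The complex polytope method checks whether $\ba+i\bb$ is a balanced convex combination of the vectors $\ba_j\pm i\bb_j$. It is a conic test of size $8N+1$, and by \cite[Theorems 6.2 and 6.3]{MP} its worst-case factor is exactly $1/2$. Replacing $E_0$ by a polygon, which is the basis of the corner cutting method of~\cite{MP}, gives the factor $1-\eps$ with size $O(N/\sqrt\eps)$.

There is reason to hope for much more. The construction of Ben-Tal and Nemirovski~\cite{BTN} approximates an ellipse within $\eps$ by means of $O(\log(1/\eps))$ linear inequalities, and in~\cite{MP} it is applied to $E_1,\ldots,E_N$. Can $E_0$ be treated as cheaply, perhaps by semidefinite programming? Can one at least avoid a separate copy of $P$ for each vertex of the polygon? The sharpness theorem of~\cite{MP} concerns one particular program and leaves both questions open.

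Lower bounds for arbitrary programs come from factorisations of slack matrices~\cite{Y,GPT}. Blocks of bounded order were treated in~\cite{FP}, and general semidefinite programs by Lee, Raghavendra and Steurer~\cite{LRS}. Exponential bounds for several combinatorial problems have appeared recently~\cite{KL,BI}. We follow the scheme of~\cite{LRS}. Its general bound \cite[Theorem~1.8]{LRS} loses a constant factor in the exponent, which we cannot afford here.

As for exact solutions, Pardalos and Vavasis~\cite{PV} proved that quadratic programming with one negative eigenvalue is NP-hard; see also Matsui~\cite{Ma}. These results concern general polyhedra, while Problem~EE leads to centrally symmetric ones with a form centred at the same point. NP-hardness in this setting is Conjecture~3.3 of~\cite{MP}. The evidence given there \cite[Theorem~3.4]{MP} is a nonsymmetric polyhedron with exponentially many local maxima.

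\subsection{The main results and the structure of the paper}

Let $s(N,\eps)$ be the least $s$ such that every elliptic polytope generated by at most $N$ ellipses, in any dimension, has a conic test of size at most $s$ with the factor $1-\eps$. Our main result, Theorem~\ref{th.main}, says that for fixed $k\ge1$ and $\delta\in(0,1)$ and all large $N$,
$$
\frac{N^{1-\delta}}{\sqrt\eps}\ \le\ s(N,\eps)\ \le\ \frac{11N}{\sqrt\eps}\qquad\text{whenever }\ N^{-k}\le\eps<1 .
$$
So, for conic tests in unrestricted dimension, the answer to both questions is negative. In particular, for fixed $a>1$ the best factor guaranteed by tests of size $N^a$ is $1-N^{-2(a-1)+o(1)}$.

Section~\ref{s.prel} collects standard facts. In Section~\ref{s.compl} we construct a symmetric polytope for which containment of ellipses expresses nonnegativity of functions of discrete variables. This proves the conjecture of~\cite{MP} (Theorem~\ref{th.np}). We also give centrally symmetric polytopes with exponentially many local maxima; in fixed dimension their number has the largest order possible for polytopes (Theorem~\ref{th.loc}). Section~\ref{s.approx} states the main theorem and proves its easy half. The lower bound is proved in Section~\ref{s.lower}.

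\section{Preliminary facts and notation}\label{s.prel}

We write $[n]=\{0,\ldots,n-1\}$. The symbol $\E$ denotes expectation, with respect to the uniform distribution unless another one is specified. For matrices, $\|\cdot\|$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ is the corresponding scalar product.

The polar $P^\circ$ consists of the linear functionals $z$ with $|z|\le1$ on~$P$. By separation, $E(\ba,\bb)\subset P$ if and only if
\begin{equation}\label{eq.polar}
z(\ba)^2+z(\bb)^2\ \le\ 1\qquad\text{for all }z\in P^\circ .
\end{equation}
If $P=\co\{\pm\bh_1,\ldots,\pm\bh_N\}$, then $P^\circ$ is the centrally symmetric polyhedron given by $|(\bx,\bh_i)|\le1$, $i=1,\ldots,N$.

A \emph{factorisation of size $s$} of a matrix is a representation of its entries as $\tr(A_\alpha B_\beta)$, where $\alpha$ is the row and $\beta$ is the column. Here all $A_\alpha,B_\beta$ are positive semidefinite and block diagonal, with common block orders $r_j$ such that $\sum r_j^2\le s$. The $j$th block of $A$ is denoted by $A^j$. The next fact is standard~\cite{GPT}.

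\begin{lma}\label{l.fact}
Let $\cT$ be defined by a system~\eqref{eq.test} of size $s$. If $\bv_\beta\in\cT$ and the affine functions $\varphi_\alpha$ are nonnegative on $\cT$, then the matrix $(\varphi_\alpha(\bv_\beta))$ has a factorisation of size $s+1$.
\end{lma}
\begin{proof}
Restrict the variables to the affine hull of the solution set of~\eqref{eq.test}. Compress each $L_j$ to its range at a relative interior point of that set. The solution set is unchanged, and the system becomes strictly feasible. By conic duality, $\varphi_\alpha=c_\alpha+\sum_j\tr(A^j_\alpha L_j)$ on the affine hull, with $c_\alpha\ge0$ and $A_\alpha^j\succeq0$. Evaluate this at a solution lying over $\bv_\beta$. The constant $c_\alpha$ takes one extra block of order one.
\end{proof}

We shall also use McDiarmid's inequality~\cite{McD}. If a function of independent random variables changes by at most $c_i$ when the $i$th variable is changed, then it exceeds its mean by $y>0$ or more with probability at most $\exp(-2y^2/\sum c_i^2)$.

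\section{A polytope of functions and the complexity of Problem EE}\label{s.compl}

\subsection{The construction}\label{s.constr}

Fix integers $n\ge2$ and $m\ge p\ge2$ and a finite set $\Sigma$. Let $\Omega=[n]^m\times\Sigma$. Its points are written as $\omega=(S,\sigma)$, and $S_1,\ldots,S_m$ are called digits. A \emph{cell} is a subset of $\Omega$ obtained by fixing $\sigma$ and $p$ of the digits. Every cell has relative size $1/H$, where $H=n^p|\Sigma|$.

Our ambient space $X$ is the linear span of the indicators $\one_C$ of the cells. It consists of the functions
$$
f(S,\sigma)=\sum_{|I|=p}f_I(S_I,\sigma).
$$
We call $f$ \emph{admissible} if it has such a representation with $\sum_I\max|f_I|\le1$. Put
\begin{equation}\label{eq.par}
t=\sum_{i=1}^m\frac{S_i}{(4n)^i},\qquad \kappa=\frac1{10H},\qquad\gamma=\frac{\kappa^2}{6(4n)^{2m}},\qquad \ell=1+\kappa^2t^2 .
\end{equation}
Note that $0\le t\le1/4$ and that $t,t^2\in X$. Define
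$$
P_0=\co\{\pm\ell,\ \pm(\ell-\one_C)\mid C\text{ is a cell}\},\qquad \ba_f=1-\kappa^2t^2-\gamma f,\qquad\bb=2\kappa t .
$$
The polytope $P_0$ spans $X$ and is generated by $1+\binom mpH$ segments.

\begin{prop}\label{p.enc}
{\rm(i)} If $f$ is admissible and nonnegative on $\Omega$, then $E(\ba_f,\bb)\subset P_0$.

{\rm(ii)} For each $\omega=(S,\sigma)$, the functional $z_\omega(g)=g(\omega)/\ell(\omega)$ belongs to $P_0^\circ$. There are a unit vector $(u_1,u_2)$ and a number $\theta\in[\frac12,1]$, depending only on $S$, such that for all $f\in X$,
$$
z_\omega(u_1\ba_f+u_2\bb)\ =\ 1-\gamma\,\theta f(\omega).
$$
\end{prop}

The proof uses the local distributions of Sherali and Adams~\cite{SA}. The idea of forcing integrality by one square with geometric weights is taken from~\cite{PV,Ma}.

\begin{proof}
For (ii), note that $z_\omega(\ell)=1$ and $0\le z_\omega(\one_C)\le1$. The identity holds with $(u_1,u_2)=(1-\kappa^2t^2,\,2\kappa t)/\ell$ and $\theta=(1-\kappa^2t^2)/\ell^2$, evaluated at $S$.

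To prove (i), call a functional $y$ on $X$ \emph{local} if $y(1)=1$ and $y(\one_C)\ge0$ for all cells. For each $I$ with $|I|=p$ it defines a probability distribution of $(S_I,\sigma)$, and these distributions agree on their common variables. We first check~\eqref{eq.polar} for $y/y(\ell)$ with $y$ local.

Let $v_i$ be the variance of $S_i$, and let $\Delta=y(t^2)-y(t)^2$. For an independent copy $(S_i',S_j')$ of $(S_i,S_j)$, integrality gives
$$
|{\rm Cov}(S_i,S_j)|=\tfrac12\,\bigl|\E(S_i-S_i')(S_j-S_j')\bigr|\le\tfrac{n-1}2\,\E(S_i-S_i')^2=(n-1)v_i .
$$
Apply this for $j>i$ in the expansion of $\Delta$:
$$
\Delta\ \ge\ \sum_i\frac{v_i}{(4n)^{2i}}\Bigl(1-\frac{2(n-1)}{4n-1}\Bigr)\ \ge\ \frac1{2(4n)^{2m}}\sum_iv_i .
$$
Let $S_i^*$ be a most probable value of $S_i$. Then $\Pr(S_i\ne S_i^*)\le\Pr(S_i\ne S_i')\le2v_i$. Since $f(S^*,\sigma)\ge0$ for every $\sigma$, we get
$$
y(f)\ \ge\ -2\sum_I\max|f_I|\,\Pr(S_I\ne S^*_I)\ \ge\ -4\sum_iv_i\ \ge\ -8(4n)^{2m}\Delta .
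$$
We have $y(t),y(t^2)\in[0,1]$ and $|y(f)|\le1$. Hence the last bracket in the identity
$$
y(\ell)^2-y(\ba_f)^2-y(\bb)^2\ =\ 4\kappa^2\Delta+\gamma\,y(f)\bigl(2-2\kappa^2y(t^2)-\gamma\,y(f)\bigr)
$$
lies in $[0,3]$, and the right-hand side is at least $4\kappa^2\Delta-24\gamma(4n)^{2m}\Delta=0$. Thus the point $\Phi(y)=(y(\ba_f),y(\bb))/y(\ell)$ lies in the unit disc. By the same bounds it lies in the rectangle $[1-3\kappa^2,1]\times[0,2\kappa]$. So for all local $y,y_0$,
\begin{equation}\label{eq.near}
|\Phi(y)-\Phi(y_0)|^2\le5\kappa^2,\qquad1-|\Phi(y_0)|^2\le6\kappa^2 .
\end{equation}

Now take any $z\in P_0^\circ$. Changing its sign if necessary, we have $z(\ell)=1-\xi$ with $\xi\in[0,1]$. Then $z(\one_C)\ge-\xi$ for all cells. Let $y_0$ be the uniform average over $\Omega$. The functional $z+H\xi y_0$ is nonnegative on all cells. Its value at $\ell$ is $\lambda=1-\xi+\mu$, where $\mu=H\xi\,y_0(\ell)\in[\xi,2H\xi]$. In particular $1\le\lambda\le3H$, so this functional is a positive multiple of a local functional $y$. Therefore $(z(\ba_f),z(\bb))=\lambda\Phi(y)-\mu\Phi(y_0)$. By~\eqref{eq.near}, the squared length of this vector is
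\begin{multline*}
(\lambda-\mu)\bigl(\lambda|\Phi(y)|^2-\mu|\Phi(y_0)|^2\bigr)+\lambda\mu\,|\Phi(y)-\Phi(y_0)|^2\\
\le\ (1-\xi)^2+6\kappa^2\mu+5\kappa^2\lambda\mu\ \le\ 1-\xi+42\kappa^2H^2\xi\ \le\ 1 .
\end{multline*}
This is~\eqref{eq.polar}.
\end{proof}

\subsection{The complexity of Problem EE}

The first consequence is Conjecture~3.3 of~\cite{MP}.

\begin{thm}\label{th.np}
Given rational vectors $\bh_1,\ldots,\bh_N$ spanning $\re^d$ and linearly independent rational vectors $\ba,\bb$, it is NP-complete to decide whether
$$
\max\bigl\{(\bx,\ba)^2+(\bx,\bb)^2\ \bigm|\ |(\bx,\bh_i)|\le1,\ i=1,\ldots,N\bigr\}\ >\ 1 .
$$
Consequently, Problem~EE is coNP-hard, even if $E_1,\ldots,E_N$ are segments.
\end{thm}
\begin{proof}
The maximum is attained at a vertex, so the problem is in NP. Take a 3-CNF formula with $m\ge3$ variables and $L$ clauses. Apply the construction with $n=2$, $p=3$ and $|\Sigma|=1$. Let $v(S)$ be the number of clauses violated by the assignment $S$. The function $f=(v-1)/(L+1)$ is admissible. In the basis of multilinear monomials of degree at most three, $P_0$, $\ba_f$ and $\bb$ have rational data computable in polynomial time. The vectors $\ba_f,\bb$ are independent, because $\bb\ne0$ vanishes at $S=0$ and $\ba_f$ does not.

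If the formula is unsatisfiable, then $f\ge0$, and the maximum is at most $1$ by Proposition~\ref{p.enc}(i). Otherwise $f(\omega)<0$ for some $\omega$, and the maximum exceeds $1$ by Proposition~\ref{p.enc}(ii).
\end{proof}

The next theorem shows that central symmetry does not prevent a large number of local maxima either.

\begin{thm}\label{th.loc}
For every even $d\ge2$ and every $n\ge2$, there are an origin-symmetric polytope in $\re^d$ with at most $d(n+1)/2$ pairs of facets and a positive semidefinite quadratic form of rank two that has at least $n^{d/2}$ strict local maxima on it with pairwise different values.
\end{thm}

The proof is given in the Appendix. It symmetrises a deformed product of the kind constructed in~\cite{AZ,BDHM}.

For $n=4$ we get $2^d$ different values with $5d/2$ pairs of facets. For fixed $d\ge2$ and $N$ pairs of facets we get $\Omega(N^{\lfloor d/2\rfloor})$ values; if $d$ is odd, multiply the polytope by a segment and allow nonstrict maxima. This order is optimal for polytopes. Indeed, a convex quadratic form is constant on a face that contains a local maximum in its relative interior, and there are $O(N^{\lfloor d/2\rfloor})$ vertices by the upper bound theorem~\cite{McM}.

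\section{Approximate solutions}\label{s.approx}

We now state the main result.

\begin{thm}\label{th.main}
For every $k\ge1$ and $\delta\in(0,1)$, there is $N_0$ such that
$$
\frac{N^{1-\delta}}{\sqrt\eps}\ \le\ s(N,\eps)\ \le\ \frac{11N}{\sqrt\eps}
$$
for all $N\ge N_0$ and $N^{-k}\le\eps<1$. The lower bound holds already for a convex hull of at most $N$ segments in a space of dimension at most $N$.
\end{thm}

The upper bound is the polygonal approximation used in~\cite{MP}. We recall it to fix the constant.

\begin{proof}[Proof of the upper bound]
Let $n=\lceil1.12/\sqrt\eps\,\rceil$ and $q=\cos\frac\pi{2n}$. Then $q\ge1-\frac{\pi^2}{8n^2}\ge1-\eps$. Consider the conditions
$$
\bw_j:=\ba\cos\frac{\pi j}n+\bb\sin\frac{\pi j}n\ \in\ qP,\qquad j\in[n].
$$
They hold if $(\ba,\bb)\in q\,\cC(P)$. They imply $E(\ba,\bb)\subset P$, since $qE(\ba,\bb)\subset\co\{\pm\bw_j\}$. The inclusion $\bw\in qP$ means that $\bw=\sum_i(u_i\ba_i+v_i\bb_i)$ with $\sqrt{u_i^2+v_i^2}\le r_i$ and $\sum_ir_i\le q$. So the size of the test is $n(4N+1)\le11N/\sqrt\eps$.
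\end{proof}

\begin{cor}
For fixed $a>1$, the best factor that conic tests of size $N^a$ guarantee for all elliptic polytopes generated by $N$ ellipses is $1-N^{-2(a-1)+o(1)}$ as $N\to\infty$. In particular, exact conic tests of polynomial size do not exist in general.
\end{cor}
\begin{proof}
Apply the upper bound with $\eps=121N^{-2(a-1)}$, and the lower bound with $\eps=N^{-2(a-1)-3\delta}$ for arbitrarily small $\delta$.
\end{proof}

\begin{rmk}
{\em Theorem~\ref{th.main} is a worst-case statement, and the dimension in it grows with $N$. It does not cover algorithms that choose their programs adaptively after seeing $E_0$, as the corner cutting algorithm does. Size means the total number of entries, so for a test with a single matrix the lower bound applies to the square of its order.}
\end{rmk}

\section{The lower bound}\label{s.lower}

Proposition~\ref{p.enc} resolves about $\eps^{-1/2}$ strings $S$ at the accuracy $\eps$, using a polytope $P_0$ with very few vertices. We shall take many copies of $P_0$ in independent subspaces. The string $S$ fixes a point of the tested ellipse and is therefore common to all copies, while $\sigma$ can be chosen separately in each of them. We show that a test must pay for every pair consisting of a string and a copy.

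\subsection{A parity function}

Let $G$ be a finite abelian group whose characters take the values $\pm1$. The \emph{support} of a character of a power of $G$ is the set of coordinates at which it is nontrivial.

We need a nonnegative function composed of terms with few variables, whose nonnegativity cannot be certified without almost all the variables. We use Tseitin's parity constraints, on a complete hypergraph instead of a graph. The functional $D$ below is of the type introduced by Grigoriev~\cite{Gr} and Schoenebeck~\cite{Sch}.

\begin{lma}\label{l.par}
For every odd $J\ge3$, there are integers $p\ge2$ and $\nu\ge3$, a group $G$ as above, and functions $F\colon G^M\to[0,1]$ and $D\colon G^M\to\re$, where $M=Jp$, with the following properties. Put $m=M-2p$.
\begin{enumerate}
\item[\rm(a)] $F$ is a sum of $\nu$ functions, each bounded in modulus by $1/\nu$ and depending on at most $p$ coordinates.
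\item[\rm(b)] $\E D=1$ and $\E DF=-1/\nu$.
\item[\rm(c)] There is a positive semidefinite matrix $\Gamma$, indexed by the characters of $G^M$, such that $\Gamma(\psi,\psi')=\E D\psi\psi'$ whenever $|\supp\psi\cup\supp\psi'|\le m$.
\end{enumerate}
\end{lma}
\begin{proof}
Let $\rho=1/(5J)$ and choose an integer $c\ge2$ with $J^2(1-\rho)^c<1$. Let $\nu\ge cJ$ be an odd multiple of $J$, and put $V=[\nu]$, $M=\nu^c$, $p=M/J$. Take
$$
G=\{\xi\in\{\pm1\}^c\mid\xi_1\cdots\xi_c=1\},
$$
and index the coordinates of $G^M$ by the tuples $e\in V^c$. For $T\subset V$, define the character
$$
\chi_T(\xi)=\prod_{(e,l)\,:\ e_l\in T}\xi_{e,l},
$$
and write $\chi_v=\chi_{\{v\}}$. Then $\chi_T\chi_{T'}=\chi_{T\triangle T'}$. The character $\chi_T$ is trivial at $e$ exactly when all or none of the entries of $e$ belong to $T$. Hence $\chi_T=\chi_{T'}$ if and only if $T'=T$ or $T'=V\setminus T$. Moreover,
\begin{equation}\label{eq.mid}
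\rho\nu\le|T|\le(1-\rho)\nu\quad\Longrightarrow\quad\chi_T\text{ is trivial at fewer than }2M/J^2\text{ coordinates},
\end{equation}
because the number of such coordinates is at most $2(1-\rho)^cM$. Set
$$
F=\sum_{v\in V}\Bigl(\frac{1+\chi_v}{2\nu}-\frac1{\nu^2}\Bigr),\qquad D=\sum_{|T|<\nu/2}(-1)^{|T|}\chi_T .
$$
Since $\prod_v\chi_v=1$ and $\nu$ is odd, at every point some $\chi_v$ equals $1$. So $0\le F\le1$. Each $\chi_v$ depends on at most $c\nu^{c-1}\le p$ coordinates, which gives (a). Property (b) follows from $\E D=1$ and $\E D\chi_v=-1$.

To prove (c), call a character \emph{light} if it is trivial at $2M/J$ or more coordinates, i.e., if its support has at most $m$ elements. Fix a coset $\{\psi_0\chi_T\mid T\subset V\}$. Consider the graph whose vertices are the sets $T$ with $\psi_0\chi_T$ light, and in which $T,T'$ are adjacent if $|T\triangle T'|<\rho\nu$. Complementation is an automorphism of this graph.

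We claim that no vertex $T_0$ is connected to its complement. Along a connecting path, the distance $|T\triangle T_0|$ would go from $0$ to $\nu$ in steps smaller than $\rho\nu$. The path would therefore contain sets $T_j$, $j\in[J]$, with $2j\rho\nu\le|T_j\triangle T_0|<(2j+1)\rho\nu$. Their pairwise distances lie between $\rho\nu$ and $4J\rho\nu\le(1-\rho)\nu$. Let $O_j$ be the set of coordinates at which $\psi_0\chi_{T_j}$ is trivial. Then $|O_j|\ge2M/J$, and $|O_j\cap O_l|<2M/J^2$ for $j\ne l$ by~\eqref{eq.mid}. Hence $|\bigcup O_j|\ge2M-\binom J2\,2M/J^2>M$, which is impossible.

Thus the components of the graph come in complementary pairs. Select one component from each pair. Every light character of the coset is uniquely written as $\psi=\psi_0\chi_T$ with $T$ in a selected component. Put $g(\psi)=(-1)^{|T|}$. Do this for all cosets. Define $\Gamma(\psi,\psi')=g(\psi)g(\psi')$ if $\psi,\psi'$ are light and lie in one coset, and $\Gamma(\psi,\psi')=0$ otherwise. Clearly $\Gamma\succeq0$.

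Let $|\supp\psi\cup\supp\psi'|\le m$. Then $\psi$, $\psi'$ and $\psi\psi'$ are light. If the cosets differ, both sides in (c) vanish. Otherwise $\psi\psi'=\chi_{T\triangle T'}$ with $T,T'$ in selected components. By~\eqref{eq.mid}, either $|T\triangle T'|<\rho\nu$ or $|T\triangle T'|>(1-\rho)\nu$. In the second case $T$ would be adjacent to $V\setminus T'$, whose component is not selected. So the first case holds, and $\E D\psi\psi'=(-1)^{|T\triangle T'|}=g(\psi)g(\psi')$.
\end{proof}

\subsection{The size of a factorisation}

Fix the data of Lemma~\ref{l.par}, number the coordinates $1,\ldots,M$, and put
$$
\Lambda=\max|D|\ge1,\qquad\eta=\frac1{2\nu\Lambda}.
$$
We write $\omega\in[n]^M$ as $(S,\sigma)$ with $S\in[n]^m$ and $\sigma\in[n]^{2p}$. For a table $x=(x_{e,l})\in G^{M\times n}$, let $x_\omega=(x_{e,\omega_e})_{e=1}^M\in G^M$.

\begin{prop}\label{p.lift}
Fix $K>0$. Let $n$ be sufficiently large and $1\le R\le n^K$. Consider a matrix with rows $\bo=(S,\sigma^1,\ldots,\sigma^R)$ and columns $(i,x)$, $1\le i\le R$, whose entries differ from $F(x_{(S,\sigma^i)})$ by at most $\eta$. If it has a factorisation of size $s$, then $s\ge Rn^m$.
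\end{prop}

As in~\cite{LRS}, we test the factorisation against $D$, pass to the square of a matrix polynomial of low degree, and use a random restriction. Steps 2 and 4 are what gives the exponent $m$ and the factor $R$.

\begin{proof}
Suppose the entries are $\tr(A_\bo B_{i,x})$ and $s<Rn^m$. All asymptotic notation refers to $n\to\infty$, with constants depending only on $K$ and the data of Lemma~\ref{l.par}. By (b), for every $\bo$ and $i$,
\begin{equation}\label{eq.neg}
\E_x\,D(x_{(S,\sigma^i)})\tr(A_\bo B_{i,x})\ \le\ -\frac1\nu+\Lambda\eta\ =\ -\frac1{2\nu}.
\end{equation}

\emph{Step 1. Normalisation.} Restrict each block to the range of $\E A_\bo^j$ and change the basis so that $\E A_\bo=I$. Then $\tr B_{i,x}\le1+\eta\le2$ and $\E\tr A_\bo\le s$. Replace $A_\bo$ by zero whenever $\tr A_\bo>4s$. Now $\E A_\bo\preceq I$ and $\tr A_\bo\le4s$, and \eqref{eq.neg} still holds for at least $3/4$ of the rows.

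\emph{Step 2. Choice of a copy.} Put
$$
\bar A(S)=\E(A_\bo\mid S),\qquad\Delta_i(S,\sigma^i)=\E(A_\bo\mid S,\sigma^i)-\bar A(S),\qquad\mu_{ij}=\E\|\Delta_i^j\| .
$$
We show that $\mu_j:=(\sum_i\mu_{ij}^2)^{1/2}\le2r_j\log n$ for every block $j$.

Assume $\mu_j>0$. Let $V_i=\Delta_i^j/\|\Delta_i^j\|$, with $V_i=0$ where $\Delta_i^j=0$, and let
$$
W=\sum_i\mu_{ij}\bigl(V_i-\E(V_i\mid S)\bigr).
$$
Then $\E\langle A^j_\bo,W\rangle=\sum_i\mu_{ij}\E\langle\Delta_i^j,V_i\rangle=\mu_j^2$. Given $S$, the summands of $W$ are independent and centred, so $\E(\|W\|\mid S)\le\mu_j$. Changing $\sigma^i$ changes $\|W\|$ by at most $2\mu_{ij}$. By McDiarmid's inequality, $\Pr(\|W\|\ge(1+y)\mu_j)\le e^{-y^2/2}$ for $y>0$. Therefore
$$
\mu_j^2\ \le\ \E\bigl(\|W\|\tr A^j_\bo\bigr)\ \le\ (1+\log n)\,r_j\mu_j+4s\mu_j\int_{\log n}^\infty e^{-y^2/2}\,dy .
$$
The last term is $o(\mu_j)$, since $s\le n^{K+m}$. This proves the bound on $\mu_j$.

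It follows that $\sum_i\sum_j\mu_{ij}^2\le4s\log^2n$. Fix an index $i$ with
$$
\sum_j\mu_{ij}^2\ \le\ s':=4n^m\log^2n .
$$
From now on $\omega=(S,\sigma^i)$ and $\Delta=\Delta_i$. Let $\zeta(\omega)$ be the indicator of the event $\sum_j\mu_{ij}\|\Delta^j(\omega)\|\le4s'$. By Markov's inequality, $\E\zeta\ge3/4$. Where $\zeta=1$, we have $\mu_{ij}\|\Delta^j\|\le4s'$. Multiplying by $\|\Delta^j\|$ and averaging, we get
\begin{equation}\label{eq.l2}
\E\,\zeta\|\Delta^j\|^2\ \le\ 4s'\qquad\text{for all }j
\end{equation}
(if $\mu_{ij}=0$, this is trivial). Put $A'(\omega)=\zeta(\omega)(\bar A(S)+\Delta(\omega))$. Then $A'\succeq0$ and $\E A'\preceq I$.

\emph{Step 3. A polynomial of low degree.} Let $Z(x)=\E_\omega D(x_\omega)A'(\omega)$. Its eigenvalues lie in $[-\Lambda,\Lambda]$. At least half of the rows have $\zeta=1$ and satisfy~\eqref{eq.neg}. The remaining rows contribute zero to $Z$. Hence
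$$
\E_x\tr\bigl(Z(x)B_{i,x}\bigr)\le-\frac1{4\nu}.
$$
Put $\beta=1/(16\nu)$. Since $\tr B_{i,x}\le2$, the mean of $\max\{0,-\lambda_{\min}(Z(x))\}$ is at least $2\beta$. So $Z(x)$ has an eigenvalue not exceeding $-\beta$ with probability at least $\beta/\Lambda$.

Let $Y(x)=(\Lambda I-Z(x))^h$ with $h=\lceil C\log n\rceil$, and let $w=\E\tr Y^2$. Then $w\ge(\beta/\Lambda)(\Lambda+\beta)^{2h}$. The eigenvalues of $Z$ greater than $-\beta/2$ contribute at most $s(\Lambda+\beta/2)^{2h}$ to $w$. This is $o(w)$ if the constant $C$ is large enough. Consequently,
\begin{equation}\label{eq.amp}
\E\tr(ZY^2)\ \le\ -\beta w/4 .
\end{equation}

\emph{Step 4. Restriction to $\omega$.} Expand $Y=\sum_\alpha\alpha(x)\widehat Y_\alpha$ in the characters of $G^{M\times n}$. Only characters with $|\supp\alpha|\le hM$ occur. Put $w_j=\sum_\alpha\|\widehat Y^j_\alpha\|^2$, so that $\sum_jw_j=w$. For each $\omega$, group the terms as
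$$
Y(x)=\sum_\psi\psi(x_\omega)\,Y_{\omega,\psi}(x),
$$
where $\psi$ runs over the characters of $G^M$ and $Y_{\omega,\psi}$ does not depend on the entries $x_\omega$. The matrix
$$
Q(\psi,\psi')=\E_\omega\E_x\tr\bigl(Y_{\omega,\psi}^TA'(\omega)Y_{\omega,\psi'}\bigr)
$$
is positive semidefinite, has constant order, and satisfies
\begin{equation}\label{eq.gram}
\E\tr(ZY^2)=\sum_{\psi,\psi'}(\E D\psi\psi')\,Q(\psi,\psi').
\end{equation}
Let $U=\supp\psi$ and $U'=\supp\psi'$. We claim that $Q(\psi,\psi')=o(w)$ if $|U\cup U'|\ge m+1$. We estimate separately the contributions of $\zeta\bar A$ and $\zeta\Delta$ to this entry.

The union contains a coordinate $e>m$, that is, a coordinate of $\sigma^i$. By symmetry let $e\in U$. A character $\alpha$ contributes to $Y_{\omega,\psi}$ only if $(e,\omega_e)\in\supp\alpha$. For fixed $S$ and $\alpha$, this has probability at most $hM/n$. Since $\bar A$ depends only on $S$ and $\E\bar A\preceq I$, Parseval's identity gives
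$$
\E\|\bar A^{1/2}Y_{\omega,\psi}\|^2\le\frac{hM}n\,w,\qquad\E\|\bar A^{1/2}Y_{\omega,\psi'}\|^2\le w .
$$
By the Cauchy--Schwarz inequality, the contribution of $\zeta\bar A$ is $o(w)$.

Next, let $y_j(\omega_U)$ be the sum of $\|\widehat Y_\alpha^j\|^2$ over all $\alpha$ whose support contains $\{(e,\omega_e)\mid e\in U\}$. Then $\E_x\|Y^j_{\omega,\psi}\|^2\le y_j(\omega_U)$. Each $\alpha$ is counted for at most $(hM)^M$ values of $\omega_U$, so the sum of $y_j(\omega_U)$ over all these values is at most $(hM)^Mw_j$. The same holds for $U'$. Every possible value of the pair $(\omega_U,\omega_{U'})$ has probability $n^{-|U\cup U'|}$. Hence
$$
\E_\omega\,y_j(\omega_U)\,y_j(\omega_{U'})\ \le\ n^{-m-1}(hM)^{2M}w_j^2 .
$$
By the Cauchy--Schwarz inequality and~\eqref{eq.l2}, the contribution of $\zeta\Delta$ is at most
$$
\sum_j\E_\omega\,\zeta\|\Delta^j\|\sqrt{y_j(\omega_U)y_j(\omega_{U'})}\ \le\ \sqrt{\frac{4s'}{n^{m+1}}}\,(hM)^M\sum_jw_j\ =\ o(w)
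$$
in modulus. The claim is proved.

By the claim and Lemma~\ref{l.par}(c), the sum~\eqref{eq.gram} equals $\langle\Gamma,Q\rangle+o(w)$. Since $\langle\Gamma,Q\rangle\ge0$, this contradicts~\eqref{eq.amp}.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{th.main}}

First let $\eps\ge N^{-\delta}$, and take the cross-polytope in $\re^N$. For any test, the set $\cT\subset\re^{2N}$ is bounded and has nonempty interior. On the subspace $L_0=0$, the values of the matrices $L_j$ determine $(\ba,\bb)$, since otherwise $\cT$ would contain a line. So the size is at least $2N\ge N^{1-\delta}/\sqrt\eps$.

Now let $N^{-k}\le\eps\le N^{-\delta}$. For large $N$ we have $\eps\le1/2$. Apply Lemma~\ref{l.par} with an odd $J\ge6k/\delta$. Below, all constants depend only on $k$ and $\delta$. Use the construction of Section~\ref{s.constr} with the resulting $m,p$ and with $\Sigma=[n]^{2p}$. Then $H=n^{3p}$, and by~\eqref{eq.par} the number $\gamma$ is a constant multiple of $n^{-2(m+3p)}$. Choose the largest $n$ for which $4\eps\le\eta\gamma$. Since $m+3p=(J+1)p$, we have
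\begin{equation}\label{eq.n}
n^{m+3p}\asymp\eps^{-1/2},\qquad n^p=O(N^{k/(2J)})=O(N^{\delta/12}).
\end{equation}
As $\eps\le N^{-\delta}$, the number $n$ tends to infinity with $N$, and $N\le n^K$ for a constant $K$.

The polytope $P_0\subset X$ is generated by $N_1=O(n^{3p})$ segments. Put $R=\lfloor N/N_1\rfloor$, so that $R\asymp Nn^{-3p}$. Let $P\subset X^R$ be the convex hull of $R$ copies of $P_0$, one in each summand. It is generated by at most $N$ segments, and $\dim X^R\le N$. Consider any conic test for $P$ of size $s$ with the factor $1-\eps$.

For each table $x$, the function $f_x(\omega)=F(x_\omega)$ is nonnegative, and it is admissible by Lemma~\ref{l.par}(a). Let $\bv_{i,x}$ be the pair $(1-\eps)(\ba_{f_x},\bb)$ placed in the $i$th summand. By Proposition~\ref{p.enc}(i), we have $\bv_{i,x}\in(1-\eps)\,\cC(P)\subset\cT$.

For each $\bo=(S,\sigma^1,\ldots,\sigma^R)$, the functional $z_\bo=(z_{(S,\sigma^1)},\ldots,z_{(S,\sigma^R)})$ belongs to $P^\circ$. Take $u_1,u_2,\theta$ from Proposition~\ref{p.enc}(ii). They depend only on $S$, so they are the same for all the summands. The affine function
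$$
\varphi_\bo(\ba',\bb')\ =\ \frac{1-z_\bo(u_1\ba'+u_2\bb')}{(1-\eps)\gamma\theta}
$$
is nonnegative on $\cC(P)$, and hence on $\cT$. Furthermore,
$$
\varphi_\bo(\bv_{i,x})\ =\ F(x_{(S,\sigma^i)})+\frac\eps{(1-\eps)\gamma\theta},
$$
where the last term lies between $0$ and $4\eps/\gamma\le\eta$. Lemma~\ref{l.fact}, Proposition~\ref{p.lift} and~\eqref{eq.n} now give
$$
s+1\ \ge\ Rn^m\ \ge\ c\,N\,n^{m+3p}\,n^{-6p}\ \ge\ c'\,\frac{N^{1-\delta/2}}{\sqrt\eps}
$$
with constants $c,c'>0$. For large $N$ this implies $s\ge N^{1-\delta}/\sqrt\eps$. \qed

\appendix
\section{Appendix}

\subsection*{Proof of Theorem~\ref{th.loc}}

We first describe a polyhedron whose planar projection touches a parabola many times. It is a variant of the deformed products of Amenta and Ziegler~\cite{AZ} and of the parabolic construction of Bach, Disser, Huiberts and Mosis~\cite{BDHM}.

Let $d=2l$. The variables are $t_1,s_1,\ldots,t_l,s_l$. Put $t_{l+1}=1/2$, $s_{l+1}=1/4$ and $\Delta_i=s_i-t_i^2$. Let $e_j\in\{0,1\}$ be the parity of $j$. For $i=1,\ldots,l$ and $j=0,\ldots,n$, consider the affine functions
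\begin{align*}
g_{ij}&=(n^2s_i-2jnt_i+j^2)-(s_{i+1}-2e_jt_{i+1}+e_j)\\
&=n^2\Delta_i-\Delta_{i+1}+(nt_i-j)^2-(t_{i+1}-e_j)^2 .
\end{align*}
Let $\tau(t)$ be the distance from $nt$ to the nearest even integer. Call a point \emph{marked} if $t_i\in[0,1]$, $\Delta_i=0$ and $t_{i+1}=\tau(t_i)$ for $i=1,\ldots,l$. Each number in $(0,1)$ has exactly $n$ preimages under $\tau$ in $[0,1]$, and they all lie in $(0,1)$. So there are $n^l$ marked points. They have different coordinates $t_1$, and all their $t_i$ lie in $(0,1)$.

\begin{lma}\label{l.zig}
At the marked points, $0\le g_{ij}\le n^2$. Each marked point is a strict local minimum of $\Delta_1$ on the polyhedron defined by $g_{ij}\ge0$ for all $i,j$.
\end{lma}
\begin{proof}
The first assertion follows from $|\tau(t_i)-e_j|\le|nt_i-j|\le n$. For the second, take a point of the polyhedron with all $t_i\in[0,1]$. Let $j_0$ and $j_1$ be the even and the odd end of a unit interval with integer ends that contains $nt_i$ and lies in $[0,n]$. With $v=\tau(t_i)$, we have $|nt_i-j_0|=v$ and $|nt_i-j_1|=1-v$. Hence
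$$
0\ \le\ (1-v)g_{ij_0}+vg_{ij_1}\ =\ n^2\Delta_i-\Delta_{i+1}-(t_{i+1}-v)^2 .
$$
Since $\Delta_{l+1}=0$, descending induction gives $\Delta_1\ge0$, with equality only at the marked points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.loc}]
Add a variable $x_0$ and make the $g_{ij}$ linear by multiplying their constant terms by $x_0$. We work in the $d$-dimensional affine space $\Pi=\{x_0+s_1/4=1\}$. A marked point $\bv$ corresponds to $(1,\bv)/(1+t_1^2/4)\in\Pi$, where still $0\le g_{ij}\le n^2$.

Take as the origin of $\Pi$ the point $\bc$ with $x_0=1/2$ and $t_i=0$, $s_i=2$ for $i=1,\ldots,l$. We have $g_{ij}(\bc)\ge2(n^2-1)>n^2/2$. The polyhedron
$$
K=\{\bx\in\Pi\mid0\le g_{ij}(\bx)\le2g_{ij}(\bc)\ \text{ for all }i,j\}
$$
is symmetric about $\bc$ and has at most $l(n+1)$ pairs of facets. Its upper constraints are inactive at the marked points.

The functions $x_0-s_1/4$ and $t_1$ vanish at $\bc$, so they are independent linear forms on $\Pi$. There
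$$
(x_0-s_1/4)^2+t_1^2\ =\ 1-(x_0s_1-t_1^2).
$$
The bracket on the right is the homogenisation of $\Delta_1$. By Lemma~\ref{l.zig}, this form of rank two has a strict local maximum, equal to $1$, at each of the $n^l$ marked points of $K$. A convex function on a line has no strict local maximum. So $K$ contains no line and, being symmetric, is bounded.

A strict local maximum of a convex quadratic form is a vertex at which the derivatives along all edges are negative. This property persists when we add $\xi t_1^2$ to the form, with a small $\xi>0$. The new form is positive semidefinite of rank two. On $\Pi$, the coordinate $t_1$ of a marked point equals $t/(1+t^2/4)$, where $t\in(0,1)$ is its original first coordinate. This function of $t$ is positive and increasing on $(0,1)$, so the $n^l$ values $1+\xi t_1^2$ are pairwise different.
\end{proof}

\end{document}
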